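# The Typical Canary: Last-Iterate Privacy of DP-SGD Without Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinke et al. (2025) computed the exact privacy curve of the last iterate of DP-SGD for linear losses and proposed it as a heuristic for other losses. We extend their theorem to arbitrary losses, with an error term that is zero in the linear case. We assume no convexity, smoothness or bounded domain.

The error is averaged over the choice of the added record, the canary. Some averaging is necessary, since composition is tight in the worst case. In the usual scaling of long training runs, the linear curve is asymptotically valid for canaries in a uniformly random direction once the dimension is much larger than the logarithm of the dataset size and the number of steps. For coordinate canaries it is valid exactly when the dimension is much larger than the squared batch size. Counterexamples show that the second threshold is sharp and that the first is sharp up to a logarithmic factor in its dependence on the size of the gradients.

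## 1 Introduction

DP-SGD (Bassily et al., 2014; Abadi et al., 2016) trains a model on random minibatches using clipped and noised gradients. Its privacy is normally accounted for by composition, which protects the whole sequence of iterates. Usually only the final model is published, and audits of that model find much less leakage than composition allows.

Steinke et al. (2025) showed that, for linear losses, the last iterate is exactly as private as a binomial count with Gaussian noise. This curve also bounded all of their audits of neural networks. However, they and Annamalai (2024) constructed losses for which the last iterate leaks as much as the whole trajectory. Those constructions are built around one particular canary, which suggests the following question.

> If the loss and the dataset are arbitrary, but are fixed before the canary is drawn, how many canaries can leak more than the linear curve predicts?

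### 1.1 Background & Related Work

**Upper bounds.** The closest result is Theorem 1 of Steinke et al. (2025); the linear case is also treated by Choquette-Choo et al. (2024). Amplification by iteration gives last-iterate bounds for smooth convex losses (Feldman et al., 2018; Altschuler & Talwar, 2022; Ye & Shokri, 2022; Bok et al., 2024). Its non-convex extensions need a bounded domain, strong weight decay or curvature bounds (Asoodeh & Diaz, 2023; Kong & Ribero, 2024; Chien & Li, 2025).

Our guarantee is a form of per-instance privacy (Wang, 2019). The per-instance analysis of Thudi et al. (2024) applies to general losses, but it gains from small gradient norms and still protects every iterate. For arbitrary losses and a canary of full norm, we know of no earlier bound below composition.

**Auditing.** Audits commonly use canaries whose gradient is a coordinate vector, known as Dirac canaries (Nasr et al., 2023), or a uniformly random unit vector (Andrew et al., 2024). Andrew et al. prove that their audit is accurate for the Gaussian mechanism. Agrawal et al. (2026) study the Gaussian limit of a score accumulated along the trajectory. These results analyze particular tests, whereas we bound all tests. Cebere et al. (2025) find experimentally that final-model audits depend on how the batch size compares with the dimension and the noise.

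**Techniques.** We combine Talagrand's (1996) transport inequality with an idea from non-Gaussian component analysis. A perturbation of a Gaussian that preserves low moments and lies in a random direction is hard to detect with limited resources (Diakonikolas et al., 2017). Dudeja & Hsu (2022) prove memory lower bounds of this kind using Hermite expansions. In our setting the direction may change with the iterate, and the distinguisher knows it.

### 1.2 Our Contributions

Theorem 1 bounds the amount by which the true privacy curve exceeds the linear one. It has three parts.

- Part (a) drops linearity for everything except the canary. It contains the theorem of Steinke et al., including tightness, as the case of zero error.
- Part (b) also drops linearity for the canary. At a fixed privacy level, its error does not grow with the number of steps.
- Part (c) treats canaries whose directions are well spread. Its error grows only logarithmically with the batch size.

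Section 4 shows that the resulting dimension thresholds are sharp or nearly so.

**Implications:** For random dense canaries, the gap between final-model audits and composition persists asymptotically for every architecture and every distinguisher. An audit that closes the gap must use a canary matched to the training problem.

## 2 Privacy Analysis Without Linearity

Fix a dataset $x_1,\dots,x_n$, a loss $\ell$, a regularizer $r$ and an initial model $m_0\in\mathbb R^d$. Gradients need only be Borel measurable. In each step $t=1,\dots,T$, DP-SGD forms a minibatch $S_t$ containing each record independently with probability $q$, draws $\xi_t\sim\mathcal N(0,\sigma^2I_d)$, and sets
$$m_t=m_{t-1}-\eta\big(g_t(m_{t-1})+\xi_t\big),\qquad g_t(m)=\sum_{i\in S_t}\mathsf{clip}(\nabla\ell(m,x_i))+\nabla r(m).$$
Here $\mathsf{clip}(g)=g/\max\{1,|g|\}$.

A canary is an extra record $x^*$, with clipped gradient $v(m)=\mathsf{clip}(\nabla\ell(m,x^*))$. Let $S=(S_1,\dots,S_T)$ be the minibatches of the other records. Let $P_v$ and $Q$ be the laws of $(m_T,S)$ with and without the canary; revealing $S$ can only help the adversary. With $H_{e^\varepsilon}(P,Q)=\sup_E P(E)-e^\varepsilon Q(E)$, the canary's privacy curve is
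$$\delta_v(\varepsilon)=\max\{H_{e^\varepsilon}(P_v,Q),\,H_{e^\varepsilon}(Q,P_v)\}.$$
The linear curve $\delta_{T,q,\sigma}$ is the same maximum for the pair
$$\mathsf{Binomial}(T,q)+\mathcal N(0,\sigma^2T)\qquad\text{and}\qquad\mathcal N(0,\sigma^2T).$$
Define the *excess* $\Gamma(v)$ as the least nonnegative number such that
$$\delta_v(\varepsilon)\le\delta_{T,q,\sigma}(\varepsilon)+e^\varepsilon\,\Gamma(v)\qquad\text{for all }\varepsilon\ge0 .$$

**Nonlinearity.** In the run without the canary, assume that the gradients $g_t(m_{t-1})$ are square integrable, and put
$$B^2=\frac1T\sum_{t=1}^T\mathbb E\,\big|g_t(m_{t-1})-\mathbb E[g_t(m_{t-1})\mid S]\big|^2 .$$
If $r$ is linear and at most $k$ records have a nonlinear loss, clipping gives
$$B^2\le\mathbb E\,\mathsf{Binomial}(k,q)^2\le kq+(kq)^2. \tag{1}$$
So $B=0$ in the linear case. Without a regularizer, $B\le nq+1$ for every loss.

**Spread of the canary.** Draw the canary from any distribution, independently of the randomness of training. Write $v(m)=a(m)u(m)$ with $|a(m)|\le1$ and $u(m)$ a unit vector. Let $\lambda$ and $\rho$ satisfy, for every fixed $m$ and every matrix $A$,
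$$\mathbb E\,u(m)u(m)^\top\preceq\lambda I_d,\qquad \operatorname{Var}\big(u(m)^\top A\,u(m)\big)\le\rho\,|A|_F^2. \tag{2}$$
Always $\lambda\ge1/d$. A fixed worst-case canary satisfies (2) with $\lambda=1$.

**Theorem 1 (Privacy of DP-SGD for arbitrary losses).** *Let $\nu=q\sqrt T$ and $J=d\log\big(3T(1+B)\big)$. There is a constant $C$, depending only on $\sigma$, such that the following hold.*

*(a) If the canary's loss is linear, then*
$$\mathbb E\,\Gamma(v)\le C\nu e^{C\nu^2}\,B\sqrt{\lambda T}.$$
*If also $|v|=1$, the same bound holds for $\mathbb E\sup_{\varepsilon\ge0}e^{-\varepsilon}|\delta_v(\varepsilon)-\delta_{T,q,\sigma}(\varepsilon)|$.*

*(b) For an arbitrary canary loss,*
$$\mathbb E\,\Gamma(v)\le C\nu e^{C\nu^2}\Big(\lambda B^2+\frac1T\Big)^{1/5}.$$

*(c) For an arbitrary canary loss,*
$$\mathbb E\,\Gamma(v)\le C\nu e^{C\nu^2}\Big(\sqrt{(\rho+\lambda^2)J}+\frac{\lambda J}{T^{2/5}}\Big).$$

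When all losses and the regularizer are linear, part (a) applied to each fixed canary gives $\Gamma=0$, and the curves are equal when $|v|=1$. This is the theorem of Steinke et al.

Appendix A contains the proof. For part (a), we couple the noise to a nearby Gaussian sequence about which the final model reveals only the sum. The coupling error has total size $O(B\sqrt T)$, and a typical direction sees a $\sqrt\lambda$ fraction of it.

For the other parts, let $b_t$ indicate that the canary is sampled in step $t$, and split its contribution as
$$b_tv=qv+(b_t-q)v .$$
The first term costs the privacy of a Gaussian mechanism, whatever the losses are. The second has mean zero, so it is visible only through nonlinear statistics of individual noise vectors. Gradients of size $B$ can record such statistics in only about $B^2$ orthogonal directions, which gives (b). Recording them in all directions takes about $d^2$ numbers, while the model holds only $O(J)$ nats about the earlier noise, which gives (c).

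### 2.1 Baselines

By the *standard scaling* we mean that $\sigma$ is fixed, $T\to\infty$, and $\nu=q\sqrt T$ is a fixed positive number. Let $\delta^G_\mu$ be the privacy curve of the pair $\mathcal N(\mu,1)$, $\mathcal N(0,1)$. In this scaling the composition bound (Bu et al., 2020) and the linear curve converge to $\delta^G_\mu$ with, respectively,
$$\mu_{\rm comp}=\nu\sqrt{e^{1/\sigma^2}-1}\qquad\text{and}\qquad\mu_{\rm lin}=\nu/\sigma .$$
Whenever its error tends to zero, Theorem 1 replaces $\mu_{\rm comp}$ by $\mu_{\rm lin}$. Their ratio is about $3.66$ at $\sigma=1/2$ and is unbounded as $\sigma\to0$. No value below $\mu_{\rm lin}$ is possible, because linear losses attain it.

## 3 Application to Privacy Auditing

The table gives the parameters in (2) for common canary directions; see Appendix B. Since $a(m)$ is unrestricted, the same values apply to any canary loss of the form $f(\langle u,m\rangle)$, convex or not.

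| Direction $u$ | $\lambda$ | $\rho$ |
|---|---|---|
| Uniform on the sphere | $1/d$ | $2/d^2$ |
| Random signs $\pm1/\sqrt s$ on $s$ random coordinates | $1/d$ | $2/(sd)$ |
| Dirac ($s=1$) | $1/d$ | $2/d$ |

Substituting these values and (1) into parts (b) and (c) gives the following.

**Corollary 2.** *In the standard scaling, with a linear or zero regularizer, $\mathbb E\,\Gamma\to0$ uniformly over losses and datasets in each of these cases.*

1. *The direction is uniform and $\log(nT)=o(\min\{d,T^{2/5}\})$.*
2. *The direction is $s$-sparse and $\log(nT)=o(\min\{s,T^{2/5}\})$.*
3. *The direction is Dirac and $(1+nq)^2=o(d)$.*
4. *The canary is arbitrary, and $o(1/q)$ of the other records have nonlinear losses.*

The last case involves no averaging. It says that the linear curve remains an asymptotic worst-case guarantee after $o(1/q)$ records, and the canary itself, are given arbitrary losses.

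For uniform gradient canaries, exceptions are exponentially rare.

**Proposition 3.** *Let $v\equiv u$ be uniform on the sphere. For all parameters and all $z>0$,*
$$\mathbb P\big[\Gamma(u)>\mathbb E\,\Gamma+z\big]\le2\exp\big(-dz^2/(C\nu^2)\big),$$
*where $C$ depends only on $\sigma$.*

## 4 Counterexamples

The next two constructions show that the dimension conditions are needed. Both use the standard scaling and linear canaries, and their tests look only at $m_T$. Both store statistics in the high-order digits of the model, a device used by Annamalai (2024). Appendix C has the proofs.

### 4.1 A Malicious Dataset for Many Dirac Canaries

**Proposition 4.** *For every $\mu<\mu_{\rm comp}$ there is $c>0$ with the following property. If $nq\to\infty$, there are losses and datasets of size $n$, with $r=0$, such that for each $\varepsilon$,*
$$\delta_{e_i}(\varepsilon)\ge\delta^G_\mu(\varepsilon)-o(1)\qquad\text{uniformly over }i\le\min\{d,\;c(nq)^2\}.$$

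If $d=O((nq)^2)$, a constant fraction of the Dirac canaries therefore leak almost as much as composition allows. Together with Corollary 2, this gives an exact threshold for growing batch sizes: *the expected excess of a random Dirac canary vanishes for all losses and datasets if and only if $d/(nq)^2\to\infty$.*

Taking $d=1$ shows that case 4 of Corollary 2 fails with $\omega(1/q)$ nonlinear records.

### 4.2 A Large Regularizer for All Directions

**Proposition 5.** *Let $d\le T$ and $\mu=\nu\sqrt{\sigma^{-2}+\sigma^{-4}/2}$, so that $\mu>\mu_{\rm lin}$. There is a piecewise affine regularizer with $\log(1+B)=O(d\log T)$ such that, for each $\varepsilon$, we have $\delta_u(\varepsilon)\ge\delta_\mu^G(\varepsilon)-o(1)$ uniformly over unit vectors $u$.*

For uniform canaries, the first term of Theorem 1(c) requires $\log(1+B)=o(d)$. This requirement cannot be relaxed by more than a factor of order $\log T$.

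## 5 Discussion & Implications

Theorem 1 separates two canary designs that are equivalent for linear losses. A malicious dataset with batch size of order $\sqrt d$ can expose every Dirac canary. No dataset of polynomial size can expose a typical canary spread over many more than $\log(nT)$ random coordinates.

The proof of part (c) uses the form of the update only to bound the information in the output. It therefore also covers momentum, Adam, or any other rule for processing the noisy gradients. If the released model has at most $\beta d$ bits, with $\beta\ge1$, then (c) holds with $J=\beta d$.

The results have limits. Except when $B$ is small, they concern most canaries and do not give worst-case differential privacy. Gradients of natural examples may be too correlated for (2) to hold with small parameters. The error is additive, and its constants grow quickly with $1/\sigma$ and $\nu$. The theorem thus identifies the limiting curve and the thresholds, but it is not a numerical accountant for values such as $\delta=10^{-6}$.

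## 6 Conclusion

In high dimension and over long runs, the linear privacy curve bounds the leakage of a typical canary for every loss. The dimension needed depends on how the canary's direction is spread. It remains open to find the optimal error rates, and to obtain an error that is multiplicative in $\delta$.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- A. Agrawal, Y. Wei, J. Singh, M. Magdon-Ismail, V. Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733, 2026.
- J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
- G. Andrew et al. One-shot empirical privacy estimation for federated learning. ICLR, 2024.
- M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.
- S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. Preprint, 2023.
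- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. FOCS, 2014.
- J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.
- Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.
- T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR, 2025.
- E. Chien, P. Li. Convergent privacy loss of noisy-SGD without convexity and smoothness. ICLR, 2025.
- C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. ICLR, 2024.
- B. Davis. On the integrability of the martingale square function. Israel J. Math., 1970.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.
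- R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
- V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
- W. Kong, M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237, 2024.
- M. Nasr et al. Tight auditing of differentially private machine learning. USENIX Security, 2023.
- T. Steinke, M. Nasr, et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. ICLR, 2025. arXiv:2410.06186.
- M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
- A. Thudi et al. Gradients look alike: Sensitivity is often overestimated in DP-SGD. USENIX Security, 2024.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
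- Y.-X. Wang. Per-instance differential privacy. J. Privacy and Confidentiality, 2019.
- J. Ye, R. Shokri. Differentially private learning needs hidden state (or much faster convergence). NeurIPS, 2022.

## A Proof of Theorem 1

### A.1 Setup

Put $\theta=1/\sigma$. The constant $C$ depends only on $\sigma$ and may change from line to line. We write $\gamma$ for the standard Gaussian law.

We fix $S$ throughout. Each hockey-stick divergence is the average over $S$ of its conditional version, and the three bounds are concave functions of $B^2$. By Jensen's inequality, it suffices to prove the bounds for both conditional divergences simultaneously, with $B^2$ replaced by its conditional value.

Let $c_t=\mathbb E[g_t(m_{t-1})\mid S]$, computed without the canary. Change variables to $X_t=\theta\big((m_0-m_t)/\eta-\sum_{s\le t}c_s\big)$. Then $X_0=0$ and
$$X_t=X_{t-1}+G_t+\theta b_tv_t+Z_t. \tag{3}$$
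The $Z_t$ are independent standard Gaussians. The vectors $G_t=\theta(g_t(m_{t-1})-c_t)$ and $v_t=v(m_{t-1})=a_tu_t$ are functions of $X_{t-1}$. The $b_t$ are independent $\mathsf{Bernoulli}(q)$ with the canary, and zero without it.

Unless stated otherwise, we work in the run *without* the canary. Let $\mathcal F_t$ be the σ-field generated by $Z_1,\dots,Z_t$, and let
$$K=\sum_t\mathbb E|G_t|^2=\theta^2TB^2 .$$
Conditional expectations always condition on the canary as well. Plain expectations and the norms $\|\cdot\|_p$ average over it. If a random vector $V$ is built from the run and auxiliary randomness, without reference to the canary, then (2) gives
$$\mathbb E\langle v_t,V\rangle^2\le\mathbb E\langle u_t,V\rangle^2\le\lambda\,\mathbb E|V|^2. \tag{4}$$

We use two known results.

**Transport.** Talagrand (1996) proved $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$ for every law $\pi$. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Hence, for a random vector $Y$ and a σ-field $\mathcal G$ generated by another random vector, an extension of the probability space carries a standard Gaussian $N$, independent of $\mathcal G$, with
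$$\mathbb E|Y-N|^2\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid\mathcal G)\,\|\,\gamma\big). \tag{5}$$
If $\mathcal G$ is trivial and the right side is finite, Brenier's theorem lets us take $N$ to be a function of $Y$.

**Gaussian composition** (Dong et al., 2022). Suppose two $T$-step processes have Gaussian steps with identity covariance, and that after any common history their means differ by at most $\mu$ in norm. Then both hockey-stick divergences between them are at most $\delta^G_{\mu\sqrt T}(\varepsilon)$.

### A.2 Part (a)

The increments $\zeta_t=Z_t+G_t$ form a vector $\zeta\in\mathbb R^{dT}$. By the chain rule, $\mathrm{KL}(\mathrm{Law}(\zeta)\|\gamma)=K/2$. Decompose $\zeta=\zeta^\parallel+\zeta^\perp$ along the subspace $\{(w,\dots,w):w\in\mathbb R^d\}$ and its orthogonal complement. The component $\zeta^\parallel$ and the last iterate $X_T$ determine each other.

Apply (5) to $\zeta^\parallel$, obtaining a Gaussian $N^\parallel$ that is a function of $X_T$. Apply it to $\zeta^\perp$ given $X_T$, obtaining a Gaussian $N^\perp$ independent of $X_T$. Then $N=N^\parallel+N^\perp$ is standard Gaussian, and the chain rule gives $\mathbb E|\zeta-N|^2\le K$. Since $\mathbb E|\zeta-Z|^2=K$, we have $\mathbb E|Z-N|^2\le4K$.

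Here $v=au$ is constant, and we may take $a\ge0$. Put $y_t=\langle u,Z_t\rangle$ and $y_t'=\langle u,N_t\rangle$. By (4), $\mathbb E|y-y'|^2\le4\lambda K$. The likelihood ratio of the whole trajectory is
$$\Lambda(y)=\prod_{t=1}^T\Big(1-q+qe^{\theta ay_t-\theta^2a^2/2}\Big),$$
so that of the last iterate is $R=\mathbb E[\Lambda(y)\mid X_T]$.

Let $R'=\mathbb E[\Lambda(y')\mid X_T]$. The sum $\sum_ty_t'$ is a function of $X_T$, and the component of $y'$ orthogonal to $(1,\dots,1)$ is independent of $X_T$. Hence $R'=\mathbb E[\Lambda(y')\mid\sum_ty'_t]$. This is the likelihood ratio of the pair
$$a\cdot\mathsf{Binomial}(T,q)+\mathcal N(0,\sigma^2T),\qquad\mathcal N(0,\sigma^2T),$$
evaluated at a sample from the second law. The curve of this pair equals $\delta_{T,q,\sigma}$ when $a=1$. For $a<1$ it is no larger, by the post-processing $w\mapsto aw+\mathcal N(0,(1-a^2)\sigma^2T)$.

The function $\Lambda$ is a positive combination of exponentials, so it is convex. Direct integration gives
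$$\mathbb E|\nabla\Lambda(y)|^2\le Tq^2\theta^2e^{\theta^2}\big(1+q^2(e^{\theta^2}-1)\big)^{T-1}\le C\nu^2e^{C\nu^2}.$$
Since $\Lambda(y)$ and $\Lambda(y')$ have the same mean,
$$\mathbb E|R-R'|\le2\,\mathbb E\big(\Lambda(y)-\Lambda(y')\big)_+\le2\,\mathbb E\big[|\nabla\Lambda(y)|\,|y-y'|\big]\le C\nu e^{C\nu^2}\sqrt{\lambda K}.$$
For a fixed canary, the two divergences are the means of $(R-e^\varepsilon)_+$ and $(1-e^\varepsilon R)_+$. Both functions are $e^\varepsilon$-Lipschitz in $R$. Replacing $R$ by $R'$ proves both claims of (a). ∎

### A.3 Centering the Canary

Define the *centered process* by (3), with $b_t\sim\mathsf{Bernoulli}(q)$ replaced by $\tilde b_t=b_t-q$. Its likelihood ratio with respect to the run without the canary is the martingale
$$L_t=\prod_{s\le t}(1+\psi_s),\qquad\psi_t=f_t(\langle v_t,Z_t\rangle),\qquad f_t(y)=\mathbb E_{\tilde b}\,e^{\theta\tilde by-\theta^2\tilde b^2|v_t|^2/2}-1.$$

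**Lemma 6.** *We have $\mathbb E\,\Gamma\le q\theta^2+\mathcal E$, where $\mathcal E=\big\|\mathbb E[L_T-1\mid X_T]\big\|_1$.*

*Proof.* Given $b_1,\dots,b_T$, the true process with the canary and the centered process have step means differing by $\theta qv_t$. By Gaussian composition and joint convexity, both divergences between them are at most $\delta^G_{\theta\nu}(\varepsilon)$.

Moving either argument of $H_{e^\varepsilon}$ by $z$ in total variation changes it by at most $e^\varepsilon z$. The last iterates of the centered process and of the run without the canary are at expected total variation distance $\mathcal E/2$.

It remains to compare $\delta^G_{\theta\nu}$ with $\delta_{T,q,\sigma}$. The variable $U=(\mathsf{Binomial}(T,q)-qT)/(\sigma\sqrt T)$ has mean zero and variance at most $q\theta^2$. Let $\phi$ be the standard normal density. Taylor's formula gives
$$\int|\mathbb E\,\phi(x-U)-\phi(x)|\,dx\le\tfrac12\,\mathbb EU^2\int|\phi''|\le q\theta^2 .$$
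Hence $\delta^G_{\theta\nu}(\varepsilon)\le\delta_{T,q,\sigma}(\varepsilon)+e^\varepsilon q\theta^2$. ∎

Since $q=\nu/\sqrt T$, the term $q\theta^2$ is absorbed by the bounds in (b) and (c). It remains to bound $\mathcal E$. We first record three estimates.

**Moments.** From $\mathbb E|\tilde b|\le2q$ and $|\tilde b|\le1$, we get $|f_t(y)|,|f_t'(y)|,|f_t''(y)|\le Cqe^{\theta|y|}$. Given $\mathcal F_{t-1}$, the variable $\psi_t$ thus has mean zero and $p$-th absolute moment at most $C_pq^p$. Expanding $(1+\psi_t)^p$ for a positive integer $p$ gives
$$\|L_t\|_p\le e^{C_p\nu^2}. \tag{6}$$

**Taylor expansion.** Suppose $\mathcal G_t\supseteq\mathcal F_{t-1}$ and $N_t$ is a standard Gaussian independent of $\mathcal G_t$. Given $\mathcal G_t$, both $f_t(\langle v_t,N_t\rangle)$ and $f_t'(\langle v_t,N_t\rangle)$ have mean zero; for the derivative this uses $\mathbb E\,\tilde b=0$. With $\Delta_t=Z_t-N_t$, it follows that
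$$\mathbb E[\psi_t\mid\mathcal G_t]=\mathbb E\big[f_t'(\langle v_t,N_t\rangle)\langle v_t,\Delta_t\rangle\mid\mathcal G_t\big]+\mathbb E[\mathrm{Rem}_t\mid\mathcal G_t], \tag{7}$$
where
$$|\mathrm{Rem}_t|\le CqY_t\min\{\langle v_t,\Delta_t\rangle^2,|\langle v_t,\Delta_t\rangle|\},\qquad Y_t=e^{\theta|\langle v_t,Z_t\rangle|+\theta|\langle v_t,N_t\rangle|}.$$
Each of $Z_t$ and $N_t$ is standard Gaussian given $\mathcal F_{t-1}$. So every fixed moment of $Y_t$ and of $\langle v_t,\Delta_t\rangle$ is bounded by a constant.

**Interpolation.** For nonnegative $Y$ and $W$, Hölder's inequality gives
$$\mathbb E[YW]\le(\mathbb EW)^{9/10}\,\|YW^{1/10}\|_{10}. \tag{8}$$

### A.4 Part (b)

Put $\omega=\lambda B^2+1/T$. We may assume $\omega\le1$, since $\mathcal E\le\|L_T-1\|_2\le C\nu e^{C\nu^2}$. Let $\tau=\lceil\omega^{-9/20}\rceil\le T$. Cut $\{1,\dots,T\}$ into at most $2T/\tau$ consecutive windows of length at most $\tau$.

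**Step 1: the end of a window says little about one noise vector.** For $t$ in a window $(t_0,t_1]$, put $j=t_1-t+1$ and $D_t=(X_{t_1}-X_{t-1})/j$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $X_{t_1}$.

If the increments $\zeta_t=Z_t+G_t$ were independent standard Gaussians, the law of $\zeta_t$ given $\mathcal G_t$ would be $\mathcal N(D_t,(1-1/j)I)$. Apply the chain rule given $\mathcal F_{t_0}$, in the order $X_{t_1},\zeta_{t_0+1},\dots,\zeta_{t_1-1}$, and discard the first term. This gives
$$\sum_{t_0<t<t_1}\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(\zeta_t\mid\mathcal G_t)\,\Big\|\,\mathcal N\big(D_t,(1-1/j)I\big)\Big)\le\frac12\sum_{t_0<t\le t_1}\mathbb E|G_t|^2 .$$
For $j\ge2$, apply (5) to $(\zeta_t-D_t)/\sqrt{1-1/j}$. We obtain a standard Gaussian $N_t$, independent of $\mathcal G_t$, such that
$$\zeta_t=D_t+\sqrt{1-1/j}\,N_t+R_t,\qquad\sum_t\mathbb E|R_t|^2\le K .$$
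The sum runs over all windows, and we set $R_t=0$ when $j=1$.

Write $D_t=\bar Z_t+\bar G_t$, where bars denote averages over steps $t,\dots,t_1$. Put $e_t=\mathbb E(|R_t|^2+|G_t|^2+|\bar G_t|^2)$. Hardy's inequality, $\sum_j(j^{-1}\sum_{i\le j}x_i)^2\le4\sum_ix_i^2$, gives $\sum_te_t\le6K$. We claim that
$$\big\|\mathbb E[\psi_t\mid\mathcal G_t]\big\|_2\le Cq\big(1/j+(\lambda e_t)^{9/20}\big). \tag{9}$$

If $j=1$ or $\lambda e_t\ge1$, this follows from $\|\psi_t\|_2\le Cq$. Otherwise use (7). With $\alpha_j=1-\sqrt{1-1/j}\le1/j$, we have
$$\Delta_t=D_t-\alpha_jN_t+R_t-G_t .$$
The vector $D_t$ is $\mathcal G_t$-measurable, so it contributes nothing to the first term of (7). By conditional Cauchy–Schwarz and (4), that term has $L^2$ norm at most $Cq(1/j+\sqrt{\lambda e_t})$.

For the remainder, write $\langle v_t,\Delta_t\rangle=U+V$, where
$$U=\langle v_t,\bar Z_t-\alpha_jN_t\rangle,\qquad V=\langle v_t,\bar G_t+R_t-G_t\rangle .$$
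Then $\|U\|_p\le C_p/\sqrt j$, so $V$ also has bounded moments. By (4), $\mathbb EV^2\le3\lambda e_t$. Considering which of $|U|$ and $|V|$ is larger shows that
$$\min\{(U+V)^2,|U+V|\}\le4U^2+2|V| .$$
Now $\|Y_tU^2\|_2\le C/j$, and (8) gives $\mathbb E[Y_t^2V^2]\le C(\lambda e_t)^{9/10}$. This proves (9).

**Step 2: summing over windows.** For a window $w=(t_0,t_1]$, put
$$L_w=L_{t_0},\qquad\Psi_w=\sum_{t\in w}\psi_t,\qquad\bar\Psi_w=\mathbb E[\Psi_w\mid\mathcal F_{t_0},X_{t_1}].$$
The conditioning σ-field is contained in $\mathcal G_t$ for each $t\in w$. So (9), Cauchy–Schwarz and concavity give
$$\sum_w\|\bar\Psi_w\|_2^2\le Cq^2\Big(\frac T\tau\log^2(2\tau)+\tau\sum_t(\lambda e_t)^{9/10}\Big)\le C\nu^2\big(\tau^{-8/9}+\tau\omega^{9/10}\big)\le C\nu^2\omega^{2/5}. \tag{10}$$

Decompose
$$L_T-1=\sum_w\sum_{t\in w}(L_{t-1}-L_w)\psi_t+\sum_wL_w(\Psi_w-\bar\Psi_w)+\sum_wL_w\bar\Psi_w .$$

The first sum has orthogonal terms, and $\|L_{t-1}-L_w\|_2^2\le C\tau q^2e^{C\nu^2}$. Its squared $L^2$ norm is therefore at most $C\nu^4e^{C\nu^2}\tau/T$, and $\tau/T\le\tau\omega\le2\omega^{2/5}$.

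The second sum has conditional mean zero given $X_T$. Indeed, by the Markov property, $X_T$ is independent of $\mathcal F_{t_1}$ given $X_{t_1}$.

The third sum is a martingale indexed by the windows. Davis's (1970) inequality bounds the $L^1$ norm of a martingale started at zero by a universal constant times the mean of its square function. Combining this with Cauchy–Schwarz, Doob's inequality, (6) and (10),
$$\Big\|\sum_wL_w\bar\Psi_w\Big\|_1\le C\,\big\|\max_tL_t\big\|_2\Big(\sum_w\|\bar\Psi_w\|_2^2\Big)^{1/2}\le C\nu e^{C\nu^2}\omega^{1/5}.$$
Thus $\mathcal E\le C\nu e^{C\nu^2}\omega^{1/5}$, which proves (b). ∎

### A.5 Part (c)

**Step 1: the information in the last iterate.** For $t<T$, now let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $X_T$. Apply (5) to $Z_t$ given $\mathcal G_t$, obtaining $N_t$. Put $\Delta_t=Z_t-N_t$ and $e_t=\mathbb E|\Delta_t|^2$. Then $e_t\le2I(Z_t;X_T\mid\mathcal F_{t-1})$.

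Given $\mathcal F_{T-1}$, the vector $X_T$ is a translate of $Z_T$. Also $\mathbb E|X_T|^2\le2Td+2TK$. The chain rule and the Gaussian maximum-entropy bound give
$$\sum_{t<T}e_t\le2I(Z_1,\dots,Z_{T-1};X_T)=2\big(h(X_T)-h(Z_T)\big)\le d\log\frac{\mathbb E|X_T|^2}d\le CJ. \tag{11}$$

**Step 2: a tensor estimate.** Fix $m$, and write $u=u(m)$ and $\Sigma=\mathbb E\,uu^\top$. Then $|\Sigma|_F^2\le\lambda\operatorname{tr}\Sigma=\lambda$. We claim that every fixed tensor $A$ of order $k\ge3$ satisfies
$$\mathbb E\langle A,u^{\otimes k}\rangle^2\le2(\rho+\lambda^2)|A|_F^2. \tag{12}$$
Write $A[M]$ for the contraction of the first two indices of $A$ with a matrix $M$. Then
$$\langle A,u^{\otimes k}\rangle=\langle A[uu^\top-\Sigma],u^{\otimes(k-2)}\rangle+\langle A[\Sigma],u^{\otimes(k-2)}\rangle .$$
The first term is at most $|A[uu^\top-\Sigma]|_F$ in absolute value. Applying (2) to each entry bounds its mean square by $\rho|A|_F^2$. In the second term, contract one index with $u$ and use Cauchy–Schwarz on the others. Its mean square is at most $\lambda|A[\Sigma]|_F^2\le\lambda^2|A|_F^2$. This proves (12).

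**Step 3: the Hermite expansion.** Let $\mathrm{He}_k$ be the normalized Hermite tensors, the symmetric tensors defined by
$$e^{\langle w,z\rangle-|w|^2/2}=\sum_{k\ge0}\frac{\langle w^{\otimes k},\mathrm{He}_k(z)\rangle}{\sqrt{k!}} .$$
They satisfy $\mathrm{He}_1(z)=z$ and $\mathbb E\langle A,\mathrm{He}_k(N)\rangle^2\le|A|_F^2$ for standard Gaussian $N$. Put $\kappa_k=\mathbb E\,\tilde b^k$, so that $\kappa_1=0$ and $|\kappa_k|\le q$ for $k\ge2$. Then, in $L^2(\gamma)$,
$$f_t'(\langle v_t,z\rangle)=\sum_{k\ge2}\frac{\theta^k\kappa_k}{\sqrt{(k-1)!}}\,\langle v_t^{\otimes(k-1)},\mathrm{He}_{k-1}(z)\rangle .$$
The first term of (7) is therefore
$$\sum_{k\ge2}\frac{\theta^k\kappa_ka_t^k}{\sqrt{(k-1)!}}\,\langle A_{t,k},u_t^{\otimes k}\rangle,\qquad A_{t,k}=\mathbb E[\Delta_t\otimes\mathrm{He}_{k-1}(N_t)\mid\mathcal G_t]. \tag{13}$$
The tensors $A_{t,k}$ do not depend on the canary. Testing against a tensor of unit norm and using Cauchy–Schwarz gives $|A_{t,k}|_F^2\le\mathbb E[|\Delta_t|^2\mid\mathcal G_t]$.

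To center the term $k=2$, let $\Sigma_t$ be the matrix $\Sigma$ at $m=m_{t-1}$, and define
$$\varphi_t=\tfrac12\theta^2\kappa_2a_t^2\big(Z_t^\top\Sigma_tZ_t-1\big).$$
Substituting $Z_t=N_t+\Delta_t$ gives
$$\mathbb E[\varphi_t\mid\mathcal G_t]=\theta^2\kappa_2a_t^2\Big(\langle A_{t,2},\Sigma_t\rangle+\tfrac12\mathbb E[\Delta_t^\top\Sigma_t\Delta_t\mid\mathcal G_t]\Big).$$
Hence
$$\mathbb E[\psi_t-\varphi_t\mid\mathcal G_t]=M_t+\mathbb E[\mathrm{Rem}_t'\mid\mathcal G_t],$$
where $M_t$ is (13) with $u_t^{\otimes2}$ replaced by $u_t^{\otimes2}-\Sigma_t$, and
$$|\mathrm{Rem}'_t|\le CqY_tW_t,\qquad W_t=\langle v_t,\Delta_t\rangle^2+\Delta_t^\top\Sigma_t\Delta_t .$$

Average over the canary with the run held fixed. By (2), (12) and Minkowski's inequality,
$$\|M_t\|_2\le Cq\sqrt{(\rho+\lambda^2)e_t}.$$
Also $\mathbb EW_t\le2\lambda e_t$. The moments of $W_t$ are bounded, because $\Delta_t^\top\Sigma_t\Delta_t$ is a convex combination of squared projections of $\Delta_t$ on $\mathcal F_{t-1}$-measurable unit vectors. So (6) and (8) give
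$$\big\|L_{t-1}\,\mathbb E[\psi_t-\varphi_t\mid\mathcal G_t]\big\|_1\le Cqe^{C\nu^2}\Big(\sqrt{(\rho+\lambda^2)e_t}+(\lambda e_t)^{9/10}\Big). \tag{14}$$

**Step 4: summing over steps.** Decompose
$$L_T-1=L_{T-1}\psi_T+\sum_{t<T}L_{t-1}\varphi_t+\sum_{t<T}L_{t-1}(\psi_t-\varphi_t).$$
The first term has $L^1$ norm at most $Cq$. Given $\mathcal F_{t-1}$, the variable $\varphi_t$ has mean zero and variance at most $Cq^2|\Sigma_t|_F^2\le Cq^2\lambda$. So the second term has $L^2$ norm at most $C\nu e^{C\nu^2}\sqrt\lambda$.

Both $X_T$ and $L_{t-1}$ are $\mathcal G_t$-measurable. We may therefore condition each term of the last sum on $\mathcal G_t$ before conditioning on $X_T$. Using (14), (11) and concavity,
$$\mathcal E\le C\nu e^{C\nu^2}\Big(T^{-1/2}+\sqrt\lambda+\sqrt{(\rho+\lambda^2)J}+T^{-2/5}(\lambda J)^{9/10}\Big).$$
Since $\lambda J\ge\lambda d\ge1$, this proves (c). ∎

## B Canary Distributions

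**The table in Section 3.** Symmetry gives $\mathbb E\,uu^\top=I/d$ in each case. We may assume that $A$ is symmetric. On the sphere,
$$\operatorname{Var}(u^\top Au)=\frac{2\big(|A|_F^2-(\operatorname{tr}A)^2/d\big)}{d(d+2)} .$$
For an $s$-sparse sign vector, the diagonal and off-diagonal parts of $u^\top Au$ are uncorrelated. The diagonal part is the mean of $s$ entries sampled without replacement, so its variance is at most $\sum_iA_{ii}^2/(sd)$. The off-diagonal part has variance $2\sum_{i\ne j}A_{ij}^2\,\mathbb E\,u_i^2u_j^2\le2\sum_{i\ne j}A_{ij}^2/d^2$.

**Proof of Proposition 3.** Compare the runs with canaries $u$ and $u'$. After a common history, their next steps are the same translate of $(1-q)\gamma+q\,\mathcal N(\theta u,I)$ and of $(1-q)\gamma+q\,\mathcal N(\theta u',I)$.

If $q\le1/2$, the KL divergence between these is at most their $\chi^2$ divergence, which is at most $4q^2(e^{\theta^2}-e^{\theta^2\langle u,u'\rangle})$. If $q>1/2$, convexity bounds it by $q\theta^2|u-u'|^2/2$. In both cases it is at most $Cq^2|u-u'|^2$. The chain rule and Pinsker's inequality give
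$$|\Gamma(u)-\Gamma(u')|\le\mathrm{TV}(P_u,P_{u'})\le C\nu|u-u'| .$$
By Lévy's inequality, a 1-Lipschitz function on the sphere exceeds its mean by $z$ with probability at most $2e^{-cdz^2}$, for a universal $c>0$. ∎

## C Counterexample Details

Take $m_0=0$ and use the coordinates $X=-m/(\eta\sigma)$. For a canary $v\equiv u$ of unit norm, the update is
$$X_t=X_{t-1}+\theta g_t+\tilde Z_t,\qquad\tilde Z_t=Z_t+\theta b_tu .$$
Put $y_t=\langle u,\tilde Z_t\rangle$, and let $Z$ denote a standard normal scalar.

**Lemma 7.** *Let $f$ have polynomial growth, with $\operatorname{Var}f(Z)>0$. Suppose that, without the canary, some function of $m_T$ equals $\sum_{t<T}f(y_t)+o(\sqrt T)$ in probability. Then $\delta_u(\varepsilon)\ge\delta^G_{\mu_f}(\varepsilon)-o(1)$, where*
$$\mu_f=\frac{\nu\,|\mathbb Ef(Z+\theta)-\mathbb Ef(Z)|}{\sqrt{\operatorname{Var}f(Z)}} .$$

*Proof.* The model is the same function of $(\tilde Z,S)$ in both runs. The likelihood ratio of $(\tilde Z,S)$ has second moment at most $\exp(\nu^2(e^{\theta^2}-1))$. So the approximation also holds in probability with the canary.

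Standardize the sum using its mean and variance without the canary. By Lyapunov's central limit theorem, it tends to $\mathcal N(0,1)$ without the canary and to $\mathcal N(\pm\mu_f,1)$ with it. Threshold tests give the claim. ∎

### C.1 Proof of Proposition 4

For a period $p>0$, let $\hat y\in[-p/2,p/2)$ be the residue of $y$ modulo $p$. For a non-integer $M>0$, define
$$F(y)=y-\hat y+p\,\lfloor Me^{\theta\hat y}\rfloor,\qquad G(y)=F(y)-y .$$
Then $F$ takes values in $p\mathbb Z$. The function $G$ is $p$-periodic, piecewise linear, continuous at $0$, and bounded by some constant $A$.

As $M\to\infty$ and then $p\to\infty$, the function $F/(pM)$ tends to $e^{\theta y}$ in $L^2$ of both $\mathcal N(0,1)$ and $\mathcal N(\theta,1)$. The second limit uses $|\hat y|\le|y|$ and dominated convergence. For $f(y)=e^{\theta y}$, the formula for $\mu_f$ gives $\mu_{\rm comp}$. We can therefore fix $p$ and $M$ with $\mu_F\ge\mu$.

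Let $c=(\sigma A)^{-2}$ and $D=\min\{d,\lfloor c(nq)^2\rfloor\}$. Give each of the $n$ records the loss $\sum_{i\le D}\ell_0(m^{(i)})$, where
$$\ell_0'(w)=\frac{\sigma}{nq}\,G\Big(-\frac{w}{\eta\sigma}\Big).$$
The gradient has norm at most $\sigma A\sqrt D/(nq)\le1$, so it is never clipped.

Fix $i\le D$ and $u=e_i$. Put $\chi_t=|S_t|/(nq)-1$, so that $\mathbb E\chi_t^2\le1/(nq)$. The $i$-th coordinate $x_t$ of $X_t$ obeys
$$x_t=F(x_{t-1})+y_t',\qquad y_t'=y_t+\chi_tG(x_{t-1}),\qquad x_0=y_0'=0 .$$
Since $F(x_{t-1})\in p\mathbb Z$, we have $G(x_t)=G(y'_t)$ and $F(x_t)=F(x_{t-1})+F(y_t')$. Hence
$$x_T=F(0)+\sum_{1\le t<T}F(y_t')+y_T' .$$

It remains to replace $y_t'$ by $y_t$ in the run without the canary. Put $W_t=F(y_t')-F(y_t)$ and
$$\iota=\sup_{|g|\le A}\|F(Z+g\chi_1)-F(Z)\|_2 .$$
Then $\iota\to0$, because $\chi_1\to0$ in $L^2$ and $G$ is bounded and continuous off a discrete set. Both $\|W_t\|_2$ and $|\mathbb E[W_t\mid y'_{t-1}]|$ are at most $\iota$.

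The sequence $y'_t$ is a Markov chain. Each of its transition laws is within $A/\sqrt{nq}$ of $\mathcal N(0,1)$ in total variation, so eventually any two are within $1/2$ of each other. Each transition then at least halves the oscillation of a bounded function. It follows that
$$|\operatorname{Cov}(W_s,W_t)|\le4\iota^2\,2^{-|t-s|},$$
and so $\operatorname{Var}\sum_{t<T}W_t=o(T)$.

After subtracting a deterministic constant, $x_T$ satisfies the hypothesis of Lemma 7 with $f=F$. The laws involved do not depend on $i$. ∎

### C.2 Proof of Proposition 5

Give the background records zero loss. Let $h=T^{-4}$, and let $[X]$ be the nearest point to $X$ in $h\mathbb Z^d$. Write
$$[X]=Tw+z,\qquad w\in\mathbb Z^d,\quad z\in h\mathbb Z^d\cap[-T/2,T/2)^d .$$

Let $\mathcal S$ be the set of pairs $(\alpha,M)\in h\mathbb Z^d\times h^2\mathbb Z^{d\times d}$ whose entries are at most $T^3$ in absolute value. It has $T^{O(d^2)}$ elements. So there is an injection $\mathrm{enc}:\mathcal S\to\mathbb Z^d$ with $\mathrm{enc}(0,0)=0$ whose values have entries of size $T^{O(d)}$.

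If $w=\mathrm{enc}(\alpha,M)$ and $(\alpha+z,M+zz^\top)\in\mathcal S$, set
$$G(X)=T\,\mathrm{enc}(\alpha+z,\,M+zz^\top)-[X].$$
Otherwise set $G(X)=0$. The field $G$ is constant on each cell of the grid. It therefore equals $\theta\nabla r$ for a piecewise affine regularizer $r$, which may be discontinuous across cell boundaries. The iterates avoid those boundaries almost surely. Since $|G|\le T^{O(d)}$, we have $\log(1+B)=O(d\log T)$.

With probability $1-o(1)$, every coordinate of every $\tilde Z_t$ is at most $T/4$ in absolute value. Let $w_t,z_t$ be the components of $[X_t]$. On this event, induction shows that $z_t$ is within $h$ of $\tilde Z_t$ in each coordinate, and that
$$w_t=\mathrm{enc}\Big(\sum_{1\le s<t}z_s,\ \sum_{1\le s<t}z_sz_s^\top\Big).$$

Let $f(y)=\theta y+\theta^2y^2/2$. For every unit vector $u$, the last iterate thus determines $\sum_{t<T}f(y_t)$ up to an error $O(hdT^2)=o(1)$. Both $\mathbb Ef(Z+\theta)-\mathbb Ef(Z)$ and $\operatorname{Var}f(Z)$ equal $\theta^2+\theta^4/2$. Lemma 7 gives the claim, and all the estimates are uniform in $u$. ∎
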